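# The Minimax Tracking Error of Distributed Time-Varying Optimization with Asynchronous Objective Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that track the minimizer of a time-varying objective often sample it at different times. Error bounds have been given for this setting, but the smallest achievable error has remained unknown. We determine it up to absolute constants. Let $\sigma$ bound the speed of the minimizer, let $\Delta$ bound the gap between an agent's samples, let $\kappa$ be the condition number, and let $\nu$ bound the change of the Hessian over time $\Delta$, relative to the strong convexity constant. For ten or more agents with independent, randomly dithered clocks, the minimax error has order $\sigma\Delta\min\{\kappa,\kappa^{2/3}+\nu\}$ for quadratic programs and $\sigma\Delta\min\{\kappa,\kappa^{2/3}+\nu^2\}$ for smooth strongly convex programs. Synchronous sampling gives error at most $\sigma\Delta$. The lower bounds hold even with unlimited computation, unlimited communication, and advance knowledge of the Hessian. A distributed block gradient method attains them.

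## I. Introduction

In power networks, robot teams, and streaming estimation, a group of agents must follow the solution of an optimization problem whose data keep changing [2]. Each agent measures its own part of the data, and these measurements are seldom simultaneous. The network may then never possess a complete description of the objective at any one instant.

The survey [2] raised asynchronous sampling as an open problem. Behrendt, Bell, and Hale [1] formulated it for quadratic programs (QPs) in which each agent samples its own rows of the data, and they gave an error bound for block coordinate descent. That bound depends on the size of the feasible set and has no matching lower bound. It leaves open how much accuracy asynchronous sampling costs, and whether a better algorithm could recover the loss.

We answer both questions. Suppose the Hessian has eigenvalues in $[\mu,L]$ and changes at rate at most $L_Q$, and put $\kappa=L/\mu$ and $\nu=L_Q\Delta/\mu$. The minimax root-mean-square tracking errors for quadratic and general objectives are
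$$
\mathcal E_{\rm QP}\asymp\sigma\Delta\min\{\kappa,\ \kappa^{2/3}+\nu\},\qquad
\mathcal E_{\rm cvx}\asymp\sigma\Delta\min\{\kappa,\ \kappa^{2/3}+\nu^2\}. \tag{1}
$$
Our contributions are as follows.

- We give a distributed method that attains (1) under product constraints, with constants independent of the dimension and the number of agents (Theorem 1).
- We prove matching lower bounds for all algorithms and all independent stationary clocks of comparable rate (Theorem 2). A factor $\kappa^{2/3}$ is lost even when the Hessian is constant and known and each agent owns one scalar.
- We deduce (1) (Theorem 3). In particular, QPs are not the hardest instances: general objectives can be worse by a factor $\kappa^{1/3}$ (Corollary 1).
- We show that strictly periodic clocks force an error of order $\kappa\sigma\Delta$, even for a constant Hessian (Proposition 1).

The closest work is [1], whose sampling model we follow. Its analysis passes through an aggregate objective. We do not use that device, because a matrix assembled from rows of different ages is generally not symmetric, so the update direction need not be a gradient. Bernstein and Dall'Anese [3] allow asynchronous communication, but their agents use a common current map. Lin, Shames, and Nešić [4] bound the dynamic regret of online random coordinate descent by the path length of the minimizers, times a factor at least linear in $\kappa$. Our $O(\kappa)$ upper bound is a variant of their argument. Madden, Becker, and Dall'Anese [5] show that the factor $\sqrt\kappa$ is optimal with one full gradient per step. Their lower bound comes from limited computation, whereas ours persist with unlimited computation.

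Several ingredients are borrowed. Random sampling as a remedy for aliasing goes back to Shapiro and Silverman [6]. Our gradient estimate is a continuous-time relative of the control variates in SAGA [7] and SEGA [8]. The exponent $2/3$ is familiar from balancing drift against external noise [9], [10], although here every sample is exact. The lower bounds use standard two-hypothesis arguments [11], and one of them uses the coset coding of Ozarow and Wyner [12].

Section II sets up the problem and Section III describes the algorithm. Section IV bounds its error, Section V shows that these bounds are optimal, and Section VI concludes. The hard instances are built in the Appendix.

**Notation.** We write $[N]=\{1,\dots,N\}$, $\Pi_{\mathcal X}$ for Euclidean projection, $\nabla_i$ for the gradient in block $i$, and TV for total variation distance. Vectors carry the Euclidean norm and linear maps the operator norm. The all-ones vector is $\mathbf 1$ and the standard basis vectors are $\mathbf e_l$. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants.

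## II. Problem Formulation

Agent $i\in[N]$ controls a block $x_i\in\mathcal X_i\subseteq\mathbb R^{n_i}$, where $\mathcal X_i$ is closed, convex, and contains $0$. Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_N\subseteq\mathbb R^n$, and let $f(\cdot\,;t)\in C^2(\mathbb R^n)$ for $t\in\mathbb R$.

**Problem 1.** At each time $t$ in a set $\mathcal T^i\subset\mathbb R$, agent $i$ learns $t$ and the entire function $\nabla_if(\cdot\,;t)$. From these samples, track
$$x^*(t)=\arg\min_{x\in\mathcal X}f(x;t).\qquad\Diamond$$

For a QP, $f(x;t)=\frac12x^TQ(t)x+r(t)^Tx$, and a sample consists of agent $i$'s rows of $Q(t)$ and $r(t)$, as in [1].

**Assumption 1.** For all $x\in\mathcal X$ and all $s,t$, the eigenvalues of $\nabla^2f(x;t)$ lie in $[\mu,L]$ with $\mu>0$, and $\|\nabla^2f(x;t)-\nabla^2f(x;s)\|\le L_Q|t-s|$. $\Diamond$

**Assumption 2.** The path $x^*(t)$ is $\sigma$-Lipschitz, and $t\mapsto\nabla f(x^*(t);t)$ is $L\sigma$-Lipschitz. $\Diamond$

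The first condition in Assumption 2 is the usual drift bound [2]. The second limits the motion of the constraint multipliers and holds automatically when no constraint is active.

**Assumption 3.** The sets $\mathcal T^1,\dots,\mathcal T^N$ are independent stationary point processes, each with at most $2/\Delta$ points per unit time on average. They do not depend on the objective or the algorithm. $\Diamond$

This is our model of asynchrony: the sensors run freely and share no phase. It is all that the lower bounds require of the clocks. The upper bounds also need the gaps to be bounded, as in [1], and random.

**Assumption 4 (Dithered clocks).** The $\mathcal T^i$ are renewal processes with a common gap law of the following form. When its last sample has age $a<\Delta$, an agent samples at hazard rate $1/w(a)$, where $0<w(a)\le\Delta$. If the age reaches $\Delta$, it samples at once, and we set $w(\Delta)=0$. $\Diamond$

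Gaps uniform on $[0,\Delta]$ satisfy Assumptions 3 and 4 with $w(a)=\Delta-a$. So does a Poisson clock of rate $1/\Delta$ with timeout $\Delta$, for which $w(a)=\Delta$ when $a<\Delta$.

An *estimator* $\hat x(T)$ is any measurable, possibly randomized, function of all agents' samples up to time $T$. This includes the output of every distributed algorithm. Define
$$
\mathcal E_{\rm cvx}(T)=\sup_{(n_i),\,\mathcal X}\ \inf_{\hat x(T)}\ \sup_f\ \big(\mathbb E\|\hat x(T)-x^*(T)\|^2\big)^{1/2},
$$
where $f$ ranges over deterministic objectives that satisfy Assumptions 1 and 2 and have $x^*(0)=0$. Define $\mathcal E_{\rm QP}(T)$ by restricting $f$ to QPs.

## III. Update Law

### A. Corrected Block Gradients

Let $\theta_i(t)$ be agent $i$'s last sampling time strictly before $t$, and set
$$w_i(t)=w(t-\theta_i(t)),\qquad \delta_i(x;t)=\nabla_if(x;t)-\nabla_if(x;\theta_i(t)).$$
Divide time into rounds $U_k=(kh,(k+1)h]$, and let $\mathcal T^i_k=\mathcal T^i\cap U_k$. From its own samples, agent $i$ can form
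$$
G_{k,i}(x)=\int_{U_k}\nabla_if(x;\theta_i(t))\,dt+\sum_{t\in\mathcal T^i_k}w_i(t)\,\delta_i(x;t).
$$
The integral is the sample-and-hold gradient of [1]. The sum is a correction, applied once per new sample, that removes its bias. We also define
$$
R_k(x)=\frac12\sum_{i=1}^N\sum_{t\in\mathcal T^i_k}w_i(t)^2\|\delta_i(x;t)\|^2 .
$$
As shown below, $2R_k$ is an unbiased estimate of the variance of $G_k=(G_{k,i})_i$. For a QP, $R_k$ is convex, and descending on it improves $\nu^2$ to $\nu$.

When the Hessian changes quickly, it is better to discard old samples. For that case let $S(x;t)=x-\Pi_{\mathcal X}[x-\nabla f(x;t)/L]$. Its $i$th block $S_i$ depends only on $\nabla_if$.

> **Algorithm 1.** Start from $x(0)\in\mathcal X$ and choose one mode.
>
> **Mode Q** (QPs only): $\Lambda=\max\{\kappa^{2/3},6\nu\}$ and $\lambda=4$.
>
> **Mode C** (general objectives): $\Lambda=\max\{\kappa^{2/3},8\nu^2\}$ and $\lambda=0$.
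>
> In these two modes set $\gamma=1/(\mu\Lambda\Delta)$ and $h=\Delta\min\{1,\Lambda/(2\kappa)\}$. Agent $i$ computes
> $$x_i(k+1)=\Pi_{\mathcal X_i}\big[x_i(k)-\gamma G_{k,i}(x(k))-\lambda\gamma^2\nabla_iR_k(x(k))\big].$$
>
> **Mode M** (memoryless): $\Lambda=\kappa$ and $h=\Delta$. Agent $i$ computes
> $$x_i(k+1)=\Pi_{\mathcal X_i}\Big[x_i(k)-\frac1{2\Delta}\sum_{t\in\mathcal T^i_k}w_i(t)S_i(x(k);t)\Big].$$

### B. Computation and Communication Delays

After $U_k$ ends, an agent evaluates its local terms, sends the blocks of its contribution to $\nabla R_k$ to their owners (Mode Q only), updates its own block, and sends the result. Messages pass only between agents whose variables are coupled in $f$.

Each of these four operations may be delayed arbitrarily, by up to $h/4$. Then $x(k)$ is available by time $(k+1)h$, and the network outputs $\hat x(t)=x(k)$ for $t\in[(k+1)h,(k+2)h)$. This lag adds at most $2\sigma\Delta$ to the error. Since $\Delta/h\le2\kappa^{1/3}$, the required number of rounds does not grow with $N$ or $n$.

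## IV. Convergence of Algorithm 1

In all proofs we measure time in units of $\Delta$, position in units of $\sigma\Delta$, and $f$ in units of $L\sigma^2\Delta^2$. Thus
$$\Delta=\sigma=L=1,\qquad \mu=1/\kappa,\qquad L_Q=\omega:=\nu/\kappa,\qquad\gamma=\kappa/\Lambda .$$
Adding and subtracting $\nabla f(x^*(t);t)$ shows that
$$\|\nabla f(x^*(s);t)-\nabla f(x^*(s);s)\|\le2|t-s|. \tag{2}$$

### A. Analyzing the Gradient Estimate

Let $\mathbb E_k$ denote expectation given all sampling times up to $kh$. Agent $i$'s unforced samples have stochastic intensity $1/w_i(t)$, and its forced samples have weight zero. Let $Z$ be a predictable vector process that is bounded on $U_k$ given the past, and put $\hat Z=\sum_{t\in\mathcal T^i_k}w_i(t)Z(t)$. The compensation formula and isometry for point processes [13] state that $\hat Z-\int_{U_k}Z\,dt$ has conditional mean zero and
$$
\mathbb E_k\Big\|\hat Z-\int_{U_k}Z\,dt\Big\|^2=\mathbb E_k\sum_{t\in\mathcal T^i_k}w_i(t)^2\|Z(t)\|^2=\mathbb E_k\int_{U_k}w_i\|Z\|^2dt. \tag{3}
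$$
Let $D_k(x)$ stack the vectors $w_i(t)\delta_i(x;t)$ over $i\in[N]$ and $t\in\mathcal T^i_k$, so that $R_k=\frac12\|D_k\|^2$.

**Lemma 1.** Let Assumptions 1–4 hold and let $h\le1$. For $x,y\in\mathcal X$:

1. The vector $M=G_k(x)-\int_{U_k}\nabla f(x;t)\,dt$ satisfies $\mathbb E_kM=0$ and $\mathbb E_k\|M\|^2=2\mathbb E_kR_k(x)$.
2. $\mathbb E R_k(x^*(kh))\le8h$.
3. $\mathbb E_kR_k(x)\le2\mathbb E_kR_k(y)+h\omega^2\|x-y\|^2$.
4. For a QP, $R_k$ is convex and $\|\nabla R_k\|^2\le4\omega^2R_k$.

*Proof.* Part 1 follows from (3) with $Z=\delta_i(x;\cdot)$, summed over the blocks.

For Part 2, let $y=x^*(kh)$ and fix $t\in U_k$. All the $\theta_i(t)$ have the same law, and both $t$ and $\theta_1(t)$ lie within distance $1$ of $kh$. By (2),
$$\mathbb E\sum_i\|\delta_i(y;t)\|^2=\mathbb E\|\nabla f(y;t)-\nabla f(y;\theta_1(t))\|^2\le16 .$$
Now apply (3) and $w_i\le1$.

For Parts 3 and 4, the function $p(t)=\nabla f(x;t)-\nabla f(y;t)$ is $\omega\|x-y\|$-Lipschitz by Assumption 1. Ages are at most $1$, so the Cauchy–Schwarz inequality gives
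$$\|\delta_i(x;t)-\delta_i(y;t)\|^2\le\int_{\theta_i(t)}^t\|\dot p_i(s)\|^2ds. \tag{4}$$
The sum of (4) over $i$ is at most $\int_{t-1}^t\|\dot p\|^2\le\omega^2\|x-y\|^2$. By (3), $\mathbb E_k\|D_k(x)-D_k(y)\|^2\le h\omega^2\|x-y\|^2$, and Part 3 follows.

For fixed $i$, the intervals $[\theta_i(t),t]$ with $t\in\mathcal T_k^i$ do not overlap and lie in $[kh-1,kh+1]$. Hence (4) also gives $\|D_k(x)-D_k(y)\|^2\le2\omega^2\|x-y\|^2$ for every realization. For a QP this holds on all of $\mathbb R^n$ and $D_k$ is affine, which gives Part 4. $\blacksquare$

### B. Tracking Error

**Theorem 1.** Let Assumptions 1–4 hold, and let $\epsilon_k=(\mathbb E\|x(k)-x^*(kh)\|^2)^{1/2}$. In each mode of Algorithm 1, for all $N$, $n$, and $k$,
$$\epsilon_k\le e^{-kh/(8\Lambda\Delta)}\epsilon_0+19\,\Lambda\,\sigma\Delta .$$

*Proof.* Write $x=x(k)$, $y=x^*(kh)$, and $e=x-y$.

*Modes Q and C.* Here $\gamma h\le\frac12$. By the mean value formula and (2),
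$$\int_{U_k}\nabla f(x;t)\,dt-h\nabla f(y;kh)=He+b,$$
where $H$ is symmetric with eigenvalues in $[\mu h,h]$ and $\|b\|\le h^2$. Both are determined by the past. Optimality gives $y=\Pi_{\mathcal X}[y-\gamma h\nabla f(y;kh)]$. Projection is nonexpansive and the minimizer moves by at most $h$, so
$$\|x(k+1)-x^*((k+1)h)\|\le\|Y\|+\tfrac32h,\qquad Y=e-\gamma(He+M)-\lambda\gamma^2\nabla R_k(x).$$
Expand $\|Y\|^2$, and use Lemma 1(1) together with $2\gamma^2\|He\|^2\le\gamma e^THe$. This gives
$$
\mathbb E_k\|Y\|^2\le\Big(1-\frac h\Lambda\Big)\|e\|^2+\gamma^2\,\mathbb E_k\Big[4R_k(x)-2\lambda e^T\nabla R_k(x)+2\lambda^2\gamma^2\|\nabla R_k(x)\|^2\Big]. \tag{5}
$$

In Mode Q we have $\gamma\omega=\nu/\Lambda\le\frac16$. By Lemma 1(4), the bracket in (5) is at most
$$4R_k(x)-8\big(R_k(x)-R_k(y)\big)+128\gamma^2\omega^2R_k(x)\le8R_k(y).$$
In Mode C, Lemma 1(3) bounds the last term of (5) by $8\gamma^2\mathbb E_kR_k(y)+4h(\nu/\Lambda)^2\|e\|^2$, and $4(\nu/\Lambda)^2\le1/(2\Lambda)$.

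Put $\alpha=h/(2\Lambda)\le\frac14$. In both modes, Lemma 1(2) yields $\mathbb E\|Y\|^2\le(1-\alpha)\epsilon_k^2+64\gamma^2h$. Also $\gamma^2\le\Lambda$, because $\Lambda^3\ge\kappa^2$. By Young's inequality,
$$
\epsilon_{k+1}^2\le\Big(1+\frac\alpha2\Big)\mathbb E\|Y\|^2+\Big(1+\frac2\alpha\Big)\frac94h^2\le\Big(1-\frac h{4\Lambda}\Big)\epsilon_k^2+84h\Lambda .
$$
Iterating gives $\epsilon_k^2\le e^{-kh/(4\Lambda)}\epsilon_0^2+336\Lambda^2$, which implies the claim.

*Mode M.* Here $h=1$. Let $e'=x-x^*(k+1)$, and let $\hat S$ stack the sums in the update. By (3), $\mathbb E_k\hat S=\int_{U_k}S\,dt$ and $\mathbb E_k\|\hat S\|^2\le2\int_{U_k}\|S\|^2dt$. Therefore
$$\mathbb E_k\|e'-\tfrac12\hat S\|^2\le\tfrac12\|e'\|^2+\tfrac12\int_{U_k}\|e'-S(x;t)\|^2dt .$$
The map $x\mapsto x-S(x;t)$ is a $(1-\mu)$-contraction of $\mathcal X$ that fixes $x^*(t)$. Thus $\|e'-S(x;t)\|\le(1-\mu)\|e\|+1$, while $\|e'\|\le\|e\|+1$. Minkowski's inequality gives
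$$\epsilon_{k+1}\le\sqrt{\tfrac12+\tfrac12(1-\mu)^2}\ \epsilon_k+1\le(1-\mu/4)\epsilon_k+1 .$$
Hence $\epsilon_k\le e^{-k/(4\kappa)}\epsilon_0+4\kappa$. $\blacksquare$

## V. Optimality of Algorithm 1

### A. Lower Bounds and the Minimax Error

**Theorem 2.** Let $N\ge10$ and $T\ge\kappa\Delta$, and let the clocks satisfy Assumption 3. There is an absolute constant $c>0$ such that:

1. $\mathcal E_{\rm QP}(T)\ge c\,\sigma\Delta\,\kappa^{2/3}$, even with a constant Hessian and scalar blocks.
2. $\mathcal E_{\rm QP}(T)\ge c\,\sigma\Delta\min\{\kappa,\nu\}$.
3. $\mathcal E_{\rm cvx}(T)\ge c\,\sigma\Delta\min\{\kappa,\nu^2\}$.

These bounds hold even if the estimator is given $\nabla^2f(x;t)$ for all $x$ and $t$ in advance.

*Proof.* See Appendices A–C. $\blacksquare$

The mechanism is as follows. In $m$ time units, the minimizer can move a distance $m$ along a direction of curvature $\mu$, which changes the gradient by only $\mu m$. Rapid motion of unit size along stiff directions changes the gradient by order one. Simultaneous samples would separate these two motions. Staggered samples can only average out the second, leaving an uncertainty of $m^{-1/2}$. Setting $\mu m=m^{-1/2}$ gives $m=\kappa^{2/3}$.

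A varying Hessian permits stronger masking. It can make the gradient of one group of variables fluctuate according to the unknown position of a second group. A third group hides the second, and so on. Linear coupling yields $\nu$, and nonlinear coupling yields $\nu^2$.

Combining the two theorems gives our main result.

**Theorem 3.** Let $N\ge10$ and $T\ge\kappa\Delta$, and let the clocks satisfy Assumptions 3 and 4. For all $\kappa\ge1$ and $\nu\ge0$,
$$
\mathcal E_{\rm QP}(T)\asymp\sigma\Delta\min\{\kappa,\kappa^{2/3}+\nu\},\qquad
\mathcal E_{\rm cvx}(T)\asymp\sigma\Delta\min\{\kappa,\kappa^{2/3}+\nu^2\},
$$
with absolute constants. Algorithm 1 attains both orders, and no clocks that satisfy Assumption 3 allow a smaller order.

*Proof.* Run Algorithm 1 from $x(0)=0$ in the admissible mode with the smallest $\Lambda$. By Theorem 1 and Section III-B, its error is at most $(19\Lambda+2)\sigma\Delta$. For the converse, combine Theorem 2 with $\mathcal E_{\rm cvx}\ge\mathcal E_{\rm QP}$ and $\min\{\kappa,\kappa^{2/3}+s\}\le\kappa^{2/3}+\min\{\kappa,s\}$. $\blacksquare$

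### B. Comparisons

If all agents sample together every $\Delta$ time units, then the minimizer of the latest sampled objective has error at most $\sigma\Delta$. The additional factors in Theorem 3 are thus caused by asynchronous sampling alone. Substitution in Theorem 3 gives two further consequences.

**Corollary 1.** Under the hypotheses of Theorem 3:

1. If $\sqrt\kappa\le\nu\le\kappa^{2/3}$, then $\mathcal E_{\rm cvx}(T)\asymp\kappa^{1/3}\mathcal E_{\rm QP}(T)$.
2. Mode M, which evaluates one block gradient per sample, is order-optimal among all estimators for QPs when $\nu\ge\kappa$, and for general objectives when $\nu\ge\sqrt\kappa$.

Finally, Assumption 4 cannot be omitted from Theorem 3.

**Proposition 1.** Suppose $N\ge2$ agents sample with period $\Delta$ and independent uniform phases. Then $\mathcal E_{\rm QP}(T)\ge c\kappa\sigma\Delta$ for $\kappa\ge2$ and $T\ge\kappa\Delta$, even when $L_Q=0$.

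*Proof.* Give agents 1 and 2 one scalar each, and decouple the others. Let $Q=\mu\,\mathrm{Id}+\frac14vv^T$ with $v=(1,-1)^T$. Let $p$ be $1$-periodic and piecewise linear, equal to $0$ on $[0,\frac14]$ and to $1$ on $[\frac12,\frac34]$. Put
$$y(t)=Q^{-1}\binom{p(t)}{1-p(t)}=\frac\kappa2\mathbf 1+\frac{p(t)-1/2}{\mu+1/2}\,v .$$
Let $\tau$ rise linearly from $0$ to $1$ on $[T-\kappa,T]$ and be constant elsewhere. For small $c$, both paths $x^*(t)=\pm c\,\tau(t)y(t)$ are $1$-Lipschitz. With probability $1/16$, agent 1 samples only where $p=0$ and agent 2 only where $p=1$. On this event, every sampled entry of $r(t)=-Qx^*(t)$ vanishes for both signs, although the two minimizers at time $T$ are at least $c\kappa$ apart. $\blacksquare$

## VI. Conclusion

We determined the best tracking accuracy achievable under asynchronous objective sampling with independent dithered clocks, for both quadratic and general strongly convex programs, and we gave a distributed algorithm that achieves it. The lower bounds involving $\nu$ use a dimension that grows with $\kappa$. The sharp rate in a fixed dimension, and the rate for fewer than ten agents, remain open.

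## Appendix

### A. Reduction and Technical Lemmas

We first prove a constant lower bound. Take $f(x;t)=\frac12\|x-x^*(t)\|^2$, where agent 1's coordinate of $x^*(t)$ is $\pm\max\{0,t-T+\frac14\}$ and all others vanish. With probability at least $\frac12$, agent 1 takes no sample in $[T-\frac14,T]$, and then the sign cannot be detected. Thus $\mathcal E_{\rm QP}(T)\ge c$.

It therefore suffices to find a small absolute constant $c_0\le1$ such that the error is at least of order $m$ for every integer $m\ge2$ with
$$m\le c_0\kappa^{2/3},\qquad m\le c_0\min\{\kappa,\nu\},\qquad\text{or}\qquad m\le c_0\min\{\kappa,\nu^2\},$$
in Parts 1, 2, and 3, respectively. In each case $m\le T$ and $\mu m\le c_0$.

Shift time so that $[T-m,T]$ becomes $[0,m]$. Our instances have the form
$$f(x;t)=F(x;t)-\nabla F(x^*(t);t)^Tx. \tag{6}$$
Here $F$ is deterministic and known to the estimator, and $x^*$ is a random path with $x^*(0)=0$, independent of the clocks. Both are held constant in $t$ outside $[0,m]$. Since $\nabla f(x^*(t);t)=0$, Assumption 2 reduces to a speed limit on $x^*$. A sample $(t,i)$ reveals exactly the vector $\nabla_iF(x^*(t);t)$, so only samples in $[0,m]$ matter. Each unused agent receives one scalar with cost $\frac12x_i^2$.

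Let $\mathcal I$ consist of the pairs $I=(q,j)$ of integers with $0\le q\le K$ and $0\le j\le2^qm$. Call $q(I)=q$ the *scale* of $I$, and define the hat function
$$\phi_I(t)=\max\{0,1-|2^qt-j|\}.$$
There are at most $2^{q+1}m$ hats of scale $q$. At most two of them are nonzero at any time, and each is $2^q$-Lipschitz. Let $\mathcal S_I$ be the set of agents in $[10]$ that sample at some time where $\phi_I>0$.

**Lemma 2.** There are an absolute constant $C_0$ and an integer $K=K(m)$ such that, with probability at least $\frac12$, the sampling times admit weights $\beta_I\in[0,1]\cap2^{-K}\mathbb Z$ with
$$
\sum_I\beta_I\phi_I=1\ \text{on }[0,m],\qquad|\mathcal S_I|\le4\ \text{whenever }\beta_I>0,\qquad\sum_{I:\,\beta_I>0}2^{15q(I)/4}\le C_0m. \tag{7}
$$

*Proof.* Call $I$ crowded if $|\mathcal S_I|\ge5$. A given agent belongs to $\mathcal S_I$ with probability at most $2^{2-q(I)}$. By independence, $I$ is crowded with probability at most $C2^{-5q(I)}$. Hence
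$$\mathbb E\sum_{I\text{ crowded}}2^{15q(I)/4}\le Cm\sum_{q\ge0}2^{-q/4}.$$
By Markov's inequality, this sum is $O(m)$ with probability at least $\frac34$. A crowded hat of scale $K$ exists with probability at most $Cm2^{-4K}$, and we choose $K$ to make this at most $\frac14$.

Work on the event that the sum is $O(m)$ and no hat of scale $K$ is crowded. Start from $\sum_j\phi_{0,j}=1$. For $q=0,\dots,K-1$ in turn, replace every crowded hat of scale $q$ using
$$\phi_{q,j}=\tfrac12\phi_{q+1,2j-1}+\phi_{q+1,2j}+\tfrac12\phi_{q+1,2j+1},$$
and drop hats that vanish on $[0,m]$. Only uncrowded hats remain. Their weights are nonnegative multiples of $2^{-K}$, and evaluating the sum at the peak of a hat shows that its weight is at most $1$. Each remaining hat has scale $0$ or is one of the three replacements of a crowded hat. This gives the last bound in (7). $\blacksquare$

Call a realization of the sampling times *good* if such weights exist. We will show that, for every good realization and every value of the estimator's random seed, the error is at least $cm$ with probability at least $\frac14$ over the instance. Averaging then gives a deterministic instance with mean-square error at least $c^2m^2/8$.

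A random variable is *cosine of width $s$* if it has density $s^{-1}\cos^2(\pi y/(2s))$ on $[-s,s]$.

**Lemma 3.** If $\xi$ has independent cosine coordinates of widths $s_p$, then for every fixed $z$,
$$\mathrm{TV}(\xi,\xi+z)\le2\Big(\sum_pz_p^2/s_p^2\Big)^{1/2}.$$

*Proof.* Rescale so that all widths equal $1$, and let $\varphi$ be the square root of the joint density. It is Lipschitz, and its partial derivatives are orthogonal in $L^2$, each with norm $\pi/2$. By Cauchy–Schwarz, $\mathrm{TV}\le\|\varphi-\varphi(\cdot-z)\|_{L^2}\le\frac\pi2\|z\|$. $\blacksquare$

Let $P$ be the orthogonal projection of $\mathbb R^5$ onto $\mathbf 1^\perp$.

**Lemma 4 (Masks).** There is a random function $\psi:[0,m]\to\mathbf 1^\perp\subset\mathbb R^5$, independent of the clocks and with finitely many realizations, such that:

1. Its supremum norm and Lipschitz constant are at most $C_1\sqrt m$, with $C_1$ absolute.
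2. Let $V(b)$ list the numbers $b+\psi_i(t)$ over all samples $(t,i)$ with $i\le5$ and $t\in[0,m]$. For every good realization, $\mathrm{TV}(V(0),V(1))\le1/64$.

*Proof.* Draw the entries of $\zeta_I\in\mathbb R^5$ independently, cosine of width $C'\sqrt m\,2^{-3q(I)/2}$, and round them down to $2^{-K}\mathbb Z$. Set $\psi=P\sum_I\phi_I\zeta_I$. Both quantities in Part 1 are at most
$$2\sqrt5\sum_{q=0}^K2^q\big(C'\sqrt m\,2^{-3q/2}+2^{-K}\big)\le C_1\sqrt m .$$
For each $I$ with $\beta_I>0$, choose $l\in[5]\setminus\mathcal S_I$ and set $z_I=\beta_I(\mathbf 1-5\mathbf e_l)\in\mathbf 1^\perp$. Otherwise set $z_I=0$. By (7), replacing $\zeta$ by $\zeta+z$ raises $\psi_i(t)$ by exactly $1$ at every sample. This shift commutes with the rounding. Lemma 3 and (7) bound the distance in Part 2 by $2\sqrt{20C_0}/C'$, which is at most $1/64$ for large $C'$. $\blacksquare$

The last lemma is a standard form of coset coding [12].

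**Lemma 5.** Let $\mathcal K$ be a finite set. For every sufficiently large multiple $d$ of $32$, there is a randomized encoding of $\mathcal K$ into $\{0,1\}^d$ such that:

1. Each codeword determines the encoded element, and distinct codewords differ in at least $d/32$ positions.
2. For every encoded element, any set of at most $d/32$ positions is uniformly distributed.

*Proof.* Embed $\mathcal K$ in $\mathbb F_2^{d/4}$. Encode $y$ as $B_1y+B_2y'$, where $y'$ is uniform and $B_1,B_2\in\mathbb F_2^{d\times d/4}$. Call a vector light if it has at most $d/32$ nonzero entries. By the entropy bound, there are at most $2^{0.21d}$ light vectors.

Choose $B_1,B_2$ uniformly. The probability that some $(y,y')\ne0$ has a light image is at most $2^{d/2+0.21d-d}$. The probability that some nonzero light $v$ satisfies $v^TB_2=0$ is at most $2^{0.21d-d/4}$. For large $d$, some choice avoids both events. Avoiding the first gives Part 1. Avoiding the second makes any $d/32$ rows of $B_2$ linearly independent, which gives Part 2. $\blacksquare$

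### B. Proof of Theorem 2, Part 2

**Step 1: The Hessian.** Split the first ten agents into two teams, $\{1,\dots,5\}$ and $\{6,\dots,10\}$. Define $g_i\in\mathbb R^4$ by
$$g_i=c\,(-1)^i\binom{4}{(i-1)\bmod5}(1,i,i^2,i^3)^T,$$
with $c$ chosen so that $\sum_{i=1}^{10}\|g_i\|^2\le1/64$. Any four of these vectors are linearly independent, by the Vandermonde determinant. The vectors of each team sum to zero, because fourth differences annihilate cubics.

Build a rooted tree of depth $J=\lceil\log_2m\rceil$. Each node $\alpha$ has a team $A(\alpha)$, and the teams alternate with depth. Each agent $i\in A(\alpha)$ owns an unconstrained scalar $x_{\alpha,i}$. A non-leaf node $\alpha$ has one child $\alpha Ij$ for each $I\in\mathcal I$ and $j\in[10]\setminus A(\alpha)$. Call $j$ the *link agent* of that child.

Put $\eta=\min\{1,\omega\}$ and $\eta_I=\eta2^{-5q(I)/4}$. Define
$$
\rho_\alpha(x;t)=\sum_{i\in A(\alpha)}x_{\alpha,i}\,g_i+\sum_{I,j}\eta_I\phi_I(t)\,x_{\alpha Ij,j}\,g_j,\qquad
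F(x;t)=\frac\mu2\|x\|^2+\frac12\sum_\alpha\|\rho_\alpha(x;t)\|^2,
$$
where the sum over children is absent at leaves. For almost every $t$,
$$\max\Big\{\sum_I\eta_I^2\phi_I(t)^2,\ \sum_I\eta_I^2\dot\phi_I(t)^2\Big\}\le2\eta^2\sum_{q\ge0}2^{-q/2}\le7\eta^2. \tag{8}$$
Write $(\rho_\alpha)_\alpha=(W_0+W_1(t))x$, according to the two sums in $\rho_\alpha$. Different nodes have disjoint sets of children. By Cauchy–Schwarz, $\|W_0\|\le\frac18$ and $\|W_1\|,\|\dot W_1\|\le\frac38\eta$. The Hessian of $F$ therefore has eigenvalues in $[\mu,\mu+\frac14]$ and is $\frac38\eta$-Lipschitz in time. Assumption 1 holds.

**Step 2: The random minimizer.** Give each leaf $\alpha$ *virtual children* $\alpha Ij$, where $I\in\mathcal I$ and $j$ is any agent in $A(\alpha)$ other than the link agent of $\alpha$. Virtual children have no decision variables.

To every node, real or virtual, assign an independent cosine variable $\xi_\alpha$ of width $s_\alpha$, where
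$$s_{\rm root}=\frac m8,\qquad s_{\alpha Ij}=\frac{2^{-5q(I)/8}}{16\sqrt m}\,s_\alpha .$$
Then
$$\sum_{I,j}s_{\alpha Ij}^2\le\frac{10}{256}\sum_{q\ge0}2^{-q/4}s_\alpha^2\le\frac14s_\alpha^2,$$
so the parameters at depth $\ell$ have joint norm at most $2^{-\ell}m/8$. Define
$$x^*_{\alpha,i}(t)=\frac tm\big(\xi_\alpha+y_{\alpha,i}(t)\big).$$
Here $y_{\alpha,i}=\sum_I\eta_I\phi_I\xi_{\alpha Ii}$ if $\alpha$ is a leaf and $i$ is not its link agent, and $y_{\alpha,i}=0$ otherwise. By (8), $\|y\|$ and $\|\dot y\|$ are at most $\sqrt7\,2^{-J-1}m/8\le\frac16$. Hence $\|\dot x^*\|\le\frac18\sqrt{20/3}+\frac13<1$, and Assumption 2 holds.

**Step 3: An invisible direction.** Fix a good realization. The path $x^*$ and all observations are linear in $\xi$. We construct $\xi'$ whose path $x'$ gives zero at every sample. Set $\xi'_{\rm root}=s_{\rm root}/12$ and, recursively,
$$\xi'_{\alpha Ij}=-\mu\,\xi'_\alpha\,\beta_I\,z^{\alpha,I}_j/\eta_I. \tag{9}$$
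The coefficients $z^{\alpha,I}_j$, which are needed only when $\beta_I>0$, are chosen as follows.

*Non-leaf nodes.* The vectors $g_i$ with $i\in\mathcal S_I$ are independent, and the vectors of either team span $\mathbb R^4$. So we can choose $z^{\alpha,I}$ with
$$g_i^T\sum_{j\in[10]\setminus A(\alpha)}z^{\alpha,I}_jg_j=\begin{cases}1,&i\in\mathcal S_I\cap A(\alpha),\\0,&i\in\mathcal S_I\setminus A(\alpha).\end{cases}$$
Only finitely many such systems exist, so we may take $|z_j^{\alpha,I}|\le C$. The first sum in $\rho_\alpha(x'(t);t)$ vanishes, and $x'_{\alpha Ij,j}(t)=\frac tm\xi'_{\alpha Ij}$. By (7) and (9), at every sample $(t,i)$ with $i\le10$,
$$g_i^T\rho_\alpha(x'(t);t)=\begin{cases}-\mu\,x'_{\alpha,i}(t),&i\in A(\alpha),\\0,&i\notin A(\alpha).\end{cases} \tag{10}$$

*Leaves.* Let $\Gamma=\mu\,\mathrm{Id}+(g_i^Tg_j)_{i,j\in A(\alpha)}$, and choose $l\in A(\alpha)\setminus\mathcal S_I$. The kernel of the Gram matrix is spanned by $\mathbf 1$, so $5\mu\Gamma^{-1}\mathbf e_l=\mathbf 1+O(\mu)$. For small $c_0$, we can divide this vector by its entry at the link agent. The result is $\mathbf 1-\mu z^{\alpha,I}$, where $|z_j^{\alpha,I}|\le C$ and the link entry of $z^{\alpha,I}$ is zero. By (7) and (9),
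$$x'_\alpha(t)=\frac tm\,\xi'_\alpha\sum_I\beta_I\phi_I(t)\big(\mathbf 1-\mu z^{\alpha,I}\big).$$
Each $\Gamma(\mathbf 1-\mu z^{\alpha,I})$ is supported on an agent outside $\mathcal S_I$. Thus, at every sample $(t,i)$ with $i\in A(\alpha)$,
$$\mu x'_{\alpha,i}(t)+g_i^T\rho_\alpha(x'(t);t)=(\Gamma x'_\alpha(t))_i=0. \tag{11}$$

For any node, $\partial F/\partial x_{\alpha,i}$ equals $\mu x_{\alpha,i}+g_i^T\rho_\alpha$ plus, except at the root, a multiple of $g_i^T\rho_{{\rm parent}(\alpha)}$. Evaluate this along $x'$ at a sample of agent $i$. The first two terms cancel by (10) or (11). The last vanishes by (10), because $i$ is not in the parent's team. Hence $\xi$ and $\xi+\xi'$ produce identical observations.

**Step 4: Testing.** By (9) and (7), for small $c_0$,
$$
\sum_{I,j}\Big(\frac{\xi'_{\alpha Ij}}{s_{\alpha Ij}}\Big)^2\le\frac{C\mu^2m}{\eta^2}\sum_{I:\,\beta_I>0}2^{15q(I)/4}\Big(\frac{\xi'_\alpha}{s_\alpha}\Big)^2\le\frac12\Big(\frac{\xi'_\alpha}{s_\alpha}\Big)^2,
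$$
since $\mu m/\eta=m/\min\{\kappa,\nu\}\le c_0$. Summing over depths and applying Lemma 3 gives $\mathrm{TV}(\xi,\xi+\xi')\le2\sqrt2/12<\frac14$.

Let $\mathcal B$ be the set of parameters in the support of $\xi$ for which the error at time $m$ is less than $\xi'_{\rm root}/2=m/192$. The root coordinates of $x^*(m)$ equal $\xi_{\rm root}$, so $\xi$ and $\xi+\xi'$ cannot both lie in $\mathcal B$. Therefore $2\,\mathbb P(\xi\in\mathcal B)-\frac14\le1$. The error is at least $m/192$ with probability at least $\frac38$. $\blacksquare$

### C. Proof of Theorem 2, Parts 1 and 3

For Part 1, take $J=0$. For Part 3, take the largest $J$ with $2^{J+1}\le m$.

**Step 1: A chain of hidden bits.** Let $d_0=1$, and let $b_0$ be a uniform bit. Given $b_\ell\in\{0,1\}^{d_\ell}$, let $\Psi_\ell(t)$ be a $5\times d_\ell$ array whose columns are fresh independent masks from Lemma 4.

If $\ell<J$, let $b_{\ell+1}\in\{0,1\}^{d_{\ell+1}}$ encode the entire function $\Psi_\ell$ by Lemma 5, using fresh randomness. This is possible because $\Psi_\ell$ has finitely many realizations. Take $d_{\ell+1}$ large enough that
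$$\mathbb P\big(\mathrm{Bin}(d_{\ell+1},\tfrac1{64})>d_{\ell+1}/32\big)\le\frac1{64J}. \tag{12}$$

Fix a good realization. Let $V_\ell$ list the $i$th rows of $\mathbf 1b_\ell^T+\Psi_\ell(t)$ over all samples $(t,i)$ with $i\le5$ and $t\in[0,m]$. We claim that any guess of $b_0$ based on $V_0,\dots,V_J$ fails with probability at least $\frac12-\frac1{32}$.

By Lemma 4, the laws of $V(0)$ and $V(1)$ share a common part of mass $63/64$. Given $b_\ell$, we can therefore generate $V_\ell$ as follows. Mark each position independently with probability $1/64$. Draw each unmarked column from a fixed law, and each marked column from a law that depends only on its bit.

Let $\ell\ge1$, and condition on $(b_0,\Psi_0,\dots,b_{\ell-1},\Psi_{\ell-1})$. If at most $d_\ell/32$ positions are marked, then their bits are uniform by Lemma 5. By (12), the conditional law of $V_\ell$ is thus within $1/(64J)$ of a fixed law, namely the law obtained from a uniform $b_\ell$. The conditioning variables determine $(b_0,V_0,\dots,V_{\ell-1})$. Also, the law of $V_0$ given $b_0$ is within $1/64$ of a fixed law.

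Adding these distances shows that $(b_0,V_0,\dots,V_J)$ is within total variation $1/32$ of a product law in which $b_0$ is uniform. This proves the claim. It remains to build an admissible objective whose samples reveal only $V_0,\dots,V_J$.

**Step 2: The objective.** Put $r_\ell=2^{-\ell}m/10$ and $s_\ell=r_\ell/\sqrt{d_\ell}$. The variables are arrays $X_\ell\in\mathbb R^{5\times d_\ell}$ for $0\le\ell\le J$, treated as vectors with the Frobenius norm. Agent $i$ owns row $i$ of each $X_\ell$, and that row is constrained to the ball of radius $2r_\ell$. Decompose $X_\ell$ orthogonally into
$$u_\ell=X_\ell^T\mathbf 1/\sqrt5,\qquad v_\ell=PX_\ell .$$

Let $\tau_\ell(t)$ equal $0$ up to time $2^{-\ell-1}m$, equal $1$ from time $2^{-\ell}m$, and be linear in between. Then $|\dot\tau_\ell|\le1$, only one of these functions changes at a time, and $\tau_\ell(t)>0$ implies $\tau_{\ell+1}(t)=1$ for $\ell<J$.

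Fix a smooth function $\chi$ with $\chi(0)=1$ that vanishes on $[1/400,\infty)$. For $\ell<J$, define
$$
\Phi_\ell(u;t)=2\mu s_\ell\,\tau_\ell(t)\sum_b\chi\Big(\frac{\|u-\sqrt5\,s_{\ell+1}b\|^2}{r_\ell^2}\Big)\Psi^b(t).
$$
The sum runs over all codewords $b\in\{0,1\}^{d_{\ell+1}}$, and $\Psi^b$ is the function that $b$ encodes. In particular, $\Phi_\ell$ is deterministic.

The centers in this sum are at least $\sqrt{5/128}\,r_\ell>r_\ell/10$ apart, so its terms have disjoint supports. Hence, with $\eta=C\mu\sqrt m$,
$$\|\partial_u\Phi_\ell\|\le\eta,\qquad\|\partial_u^2\Phi_\ell\|\le\eta/r_\ell. \tag{13}$$
The same bounds hold for the Lipschitz constants of these derivatives in $t$. With $\varepsilon=1/640$, set
$$
F(x;t)=\mu\|x\|^2+\frac18\sum_{\ell\le J}\|v_\ell\|^2+\sum_{\ell<J}\Big[\frac{\varepsilon}{r_\ell^2}\|v_\ell\|^2\|u_{\ell+1}\|^2+\big\langle v_\ell,\Phi_\ell(u_{\ell+1};t)\big\rangle\Big].
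$$

**Step 3: Assumption 1.** If $J=0$, then $F$ is a fixed quadratic with scalar blocks and Hessian eigenvalues $2\mu$ and $2\mu+\frac14$. This settles Assumption 1 for Part 1.

For Part 3, fix $\ell<J$. Consider a direction whose $v_\ell$ and $u_{\ell+1}$ components have norms $p_1$ and $p_2$. On $\mathcal X$ we have $\bar v:=\|v_\ell\|/r_\ell\le\sqrt{20}$ and $\bar u:=\|u_{\ell+1}\|/r_\ell\le\sqrt5$.

The second derivative of the quartic term is $\varepsilon(2\bar u^2p_1^2+2\bar v^2p_2^2)$ plus a cross term of magnitude at most
$$8\varepsilon\bar u\bar vp_1p_2\le\varepsilon(16\bar u^2p_1^2+\bar v^2p_2^2).$$
It therefore lies between $\varepsilon\bar v^2p_2^2-\frac18p_1^2$ and $90\varepsilon(p_1^2+p_2^2)$. By (13), the second derivative of $\langle v_\ell,\Phi_\ell\rangle$ has magnitude at most
$$2\eta p_1p_2+\eta\bar vp_2^2\le\tfrac18p_1^2+\varepsilon\bar v^2p_2^2+168\eta^2p_2^2. \tag{14}$$
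Thus the second derivative of the $\ell$th bracket lies between
$$-\tfrac14p_1^2-168\eta^2p_2^2\qquad\text{and}\qquad(0.27+168\eta^2)(p_1^2+p_2^2).$$

Different brackets involve orthogonal components of $x$, and the term $\frac18\|v_\ell\|^2$ cancels $-\frac14p_1^2$. Since $m\le c_0\kappa$, a small $c_0$ gives $168\eta^2\le\mu\le\frac18$. The eigenvalues of $\nabla^2F$ on $\mathcal X$ then lie in $[\mu,1]$.

Only $\Phi_\ell$ depends on time. The left side of (14) also bounds the rate of change of its contribution, so $\nabla^2F$ is $6\eta$-Lipschitz in $t$. Since $m\le c_0\nu^2$, a small $c_0$ gives $6\eta\le\mu\nu=\omega$.

**Step 4: The minimizer and the samples.** Let $\vartheta=2\mu/(2\mu+\frac14)\le8\mu$, and define
$$
X_\ell^*(t)=s_\ell\tau_\ell(t)\,\mathbf 1b_\ell^T\quad(\ell<J),\qquad X_J^*(t)=s_J\tau_J(t)\big(\mathbf 1b_J^T+\vartheta\Psi_J(t)\big).
$$
Each row of $X_\ell^*$ has norm at most $r_\ell(1+8C_1\mu\sqrt m)<2r_\ell$, so the path is feasible. Its speed is at most
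$$\frac{2\sqrt5}{10}+2C_1\mu\,m^{3/2}\,2^{-J}.$$
In Part 1, $\mu m^{3/2}\le c_0^{3/2}$. In Part 3, $2^{-J}<4/m$ and $\mu\sqrt m\le c_0$. In both cases the speed is less than $1$ for small $c_0$, and Assumption 2 holds.

For $\ell<J$, we have $v_\ell=0$ along this path. The $\ell$th bracket then contributes nothing to the gradient in $u_{\ell+1}$, and it contributes $\Phi_\ell$ to the gradient in $v_\ell$. Whenever $\tau_\ell(t)>0$, we have $u_{\ell+1}=\sqrt5\,s_{\ell+1}b_{\ell+1}$. Hence $\Phi_\ell=2\mu s_\ell\tau_\ell\Psi_\ell$ along the path at all times. Using the choice of $\vartheta$ for $\ell=J$, we obtain
$$\nabla_{X_\ell}F(x^*(t);t)=2\mu s_\ell\,\tau_\ell(t)\big(\mathbf 1b_\ell^T+\Psi_\ell(t)\big),\qquad0\le\ell\le J .$$
All samples of the objective (6) are therefore functions of $V_0,\dots,V_J$.

At time $m$, the minimizer has $u_0=\sqrt5\,m\,b_0/10$. An estimate with error less than $m/10$ would determine $b_0$. By Step 1, the error is at least $m/10$ with probability at least $\frac12-\frac1{32}$. $\blacksquare$

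## References

[1] G. Behrendt, Z. I. Bell, and M. Hale, "Distributed asynchronous time-varying quadratic programming with asynchronous objective sampling," arXiv:2411.11732, 2024.

[2] A. Simonetto, E. Dall'Anese, S. Paternain, G. Leus, and G. B. Giannakis, "Time-varying convex optimization: Time-structured algorithms and applications," *Proc. IEEE*, vol. 108, no. 11, 2020.

[3] A. Bernstein and E. Dall'Anese, "Asynchronous and distributed tracking of time-varying fixed points," arXiv:1804.09768, 2018.

[4] Y. Lin, I. Shames, and D. Nešić, "Online convex optimization using coordinate descent algorithms," arXiv:2201.10017, 2022.

[5] L. Madden, S. Becker, and E. Dall'Anese, "Bounds for the tracking error of first-order online optimization methods," arXiv:2003.02400, 2020.

[6] H. S. Shapiro and R. A. Silverman, "Alias-free sampling of random noise," *J. Soc. Indust. Appl. Math.*, vol. 8, no. 2, 1960.

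[7] A. Defazio, F. Bach, and S. Lacoste-Julien, "SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives," in *Advances in Neural Information Processing Systems*, 2014.

[8] F. Hanzely, K. Mishchenko, and P. Richtárik, "SEGA: Variance reduction via gradient sketching," in *Advances in Neural Information Processing Systems*, 2018.

[9] J. Cutler, D. Drusvyatskiy, and Z. Harchaoui, "Stochastic optimization under distributional drift," arXiv:2108.07356, 2021.

[10] S. Khodadadian, "Stochastic tracking of drifting affine fixed points," arXiv:2610.25699, 2026.

[11] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[12] L. H. Ozarow and A. D. Wyner, "Wire-tap channel II," *AT&T Bell Lab. Tech. J.*, vol. 63, no. 10, 1984.

[13] P. Brémaud, *Point Processes and Queues: Martingale Dynamics*. Springer, 1981.
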